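# When the causal graph speeds up adaptation: a minimax theory of sparse mechanism shifts via fine-tuning on matched blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bengio et al. conjectured that the correct causal model is the fastest to adapt to an intervention. We settle the minimax form of this conjecture for every Markov equivalence class and any number of intervened variables. We compare two learners who know the source distribution and its equivalence class, only one of whom knows the causal graph. When linear Gaussian mechanisms can be replaced arbitrarily, the graph improves the minimax risk by at most a universal constant, for every source distribution. A polynomial-time method, matched fine-tuning (MFT), attains the optimal rate without the graph. The graph is likewise worth only a constant factor in nondegenerate categorical models. Under shift and perfect interventions, however, it can reduce the sample complexity on $d$ variables from order $d$ to order $\log d$. We identify a parameter of the equivalence class that gives the worst-case rate for shift interventions, and show that no intervention model makes the graph more valuable, up to a logarithmic factor. The proofs describe an equivalence class by the perfect matchings of a bipartite graph.

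## 1 Introduction

A model fitted to abundant data from one environment often has to be corrected for a new environment with few observations. Causal models suggest why this is possible. They write the joint distribution as a product of mechanisms, one for each variable given its direct causes, and a change of environment is expected to alter only a few mechanisms [17]. A learner who knows the causal graph can then keep most of the model. In a factorization with the wrong edge directions, the same change may alter every factor.

Bengio et al. [2] conjectured on this basis that the true causal model adapts fastest, and proposed adaptation speed as a score for causal discovery. Le Priol et al. [11] examined the conjecture for two variables by comparing upper bounds for stochastic gradient descent. They found cases favoring each direction and asked for a characterization in more general families. Comparisons of this kind fix a parametrization and a training procedure. They leave open whether the slower learner lacks information or only uses it badly.

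In this paper, we allow each learner to use the best possible procedure. Does the causal graph then reduce the number of target samples needed? How does the answer depend on the graph and on the type of intervention? Can a learner without the graph compete efficiently, although exponentially many graphs may explain the source equally well?

### 1.1 Our contributions

We make three contributions. First, we represent a Markov equivalence class by perfect matchings, each of which divides the variables into blocks whose internal order is free. Uncertainty about the matching turns out to cost no more than locating the intervened variables. This yields MFT, which searches the whole class by solving one assignment problem.

Second, we give matching upper and lower bounds for linear Gaussian models. In the minimax sense, the conjecture fails for every source when mechanisms are replaced arbitrarily. For shift interventions, the worst-case extra cost of not knowing the graph is the total size of the largest blocks.

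Third, we bound the value of the graph for arbitrary variables and intervention models, and deduce that it is only a constant factor for nondegenerate categorical models.

### 1.2 Related work

*Adaptation speed of causal models.* The closest works are [2, 11]. Ke et al. [8] extend the approach of [2] experimentally to larger graphs, and Perry et al. [15] use sparse shifts across many environments to identify the graph. To our knowledge, the minimax risks of estimating the intervened distribution with and without the graph have not been compared before.

*Causal domain adaptation.* Kostin et al. [9] study how much knowledge of invariant feature subsets helps target regression in finite samples. Jalaldoust and Bareinboim [7] use a few target samples in place of structural knowledge. Ha and Chen [5] fit several low-dimensional corrections, each derived from an intervention model, and choose among them on held-out target data. MFT uses the same scheme of fitting and then validating, but its candidates are exponentially many and are never listed. Root cause discovery without a graph [13, 25] concerns the location of a shift, whereas we estimate the shifted distribution.

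*Structure of equivalence classes.* We use the standard and characteristic imsets [20, 21] and covered edge reversals [4]. Our blocks are related to the directed clique trees of [19] and the clique-block orderings of [16], which were developed for experimental design. What our risk bounds need beyond these is the matching description and the counting bound in Proposition 3.1.

## 2 Preliminaries and background

### 2.1 Adaptation problem setup

Let $G$ be a directed acyclic graph (DAG) on $[d]$. Vertex $i$ has parents $\mathrm{pa}_G(i)$ and family $\mathrm{fa}_G(i)=\mathrm{pa}_G(i)\cup\{i\}$. Let $\mathcal G$ be the Markov equivalence class of $G$. As in [11], the source is known exactly.

**Assumption 1 (Source).** The source $P$ has a positive density $p(x)=\prod_i p(x_i\mid x_{\mathrm{pa}_G(i)})$ with respect to a product measure. Both $P$ and $\mathcal G$ are known.

If $P$ is faithful to $G$, then $P$ determines $\mathcal G$, so the learner knows nothing beyond the source. Our upper bounds do not otherwise use faithfulness.

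An *intervention model* specifies, for each vertex $i$ and each set $A\not\ni i$, a set $\mathcal M(i,A)$ of conditional densities of $x_i$ given $x_A$.

**Assumption 2 (Sparse mechanism shift).** For a known $k\in[d]$ and an unknown set $I$ of at most $k$ vertices, the target $Q$ has density
$$
q(x)=p(x)\prod_{i\in I}\frac{q_i(x_i\mid x_{\mathrm{pa}_G(i)})}{p(x_i\mid x_{\mathrm{pa}_G(i)})},\qquad q_i\in\mathcal M(i,\mathrm{pa}_G(i)). \tag{1}
$$

We write $\mathcal Q(G)$ for the set of such targets. The learner observes $n\ge2$ independent samples from $Q$. Its loss is the squared Hellinger distance $h^2(Q,\widehat Q)=1-\int\sqrt{q\widehat q}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and
$$
L=k\log(ed/k),\qquad \phi_n(x)=\min\{1,x/n\}.
$$

### 2.2 Markov equivalence

We use three classical facts.

- Two DAGs are equivalent exactly when they have the same skeleton and v-structures [23].
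- An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{fa}(u)$. Any two equivalent DAGs are connected by a sequence of reversals of covered edges [4].
- Among the Gaussian distributions that factorize over a DAG, the faithful ones are dense [18].

## 3 Minimax framework and the blocks of an equivalence class

### 3.1 Minimax criteria with and without the graph

For a set $\mathcal Q$ of targets, let $\mathcal R_n(\mathcal Q)=\inf_{\widehat Q}\sup_{Q\in\mathcal Q}\mathbb E\,h^2(Q,\widehat Q)$. We compare
$$
\mathcal R_n^{\rm causal}(P,G)=\mathcal R_n(\mathcal Q(G))
\qquad\text{and}\qquad
\mathcal R_n^{\rm free}(P)=\mathcal R_n\Big(\bigcup_{G\in\mathcal G}\mathcal Q(G)\Big).
$$
The second is the risk of a *graph-free* learner and is at least the first. Neither learner is told $I$.

### 3.2 Blocks and matchings

Take any DAG in $\mathcal G$. List its $d$ families and its $d$ parent sets, and cancel equal entries of the two lists one for one. We call the remaining families the *tops* $\mathcal C$, and the remaining parent sets, with multiplicity, the *bases* $\mathcal S$. A *matching* is a bijection $\sigma:\mathcal C\to\mathcal S$ with $\sigma(C)\subseteq C$ for all $C$. Equal bases are not distinguished. The *blocks* of $\sigma$ are the sets $C\setminus\sigma(C)$.

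**Proposition 3.1.** *The tops, the bases and the multiset of in-degrees depend only on $\mathcal G$. Moreover:*

*(a) The blocks of any matching $\sigma$ partition $[d]$. Order each block arbitrarily, and let the parents of $i\in C\setminus\sigma(C)$ be $\sigma(C)$ together with the predecessors of $i$ in its block. The resulting graph belongs to $\mathcal G$.*

*(b) Every DAG in $\mathcal G$ arises in this way.*

*(c) There are at most $2^t\binom dt^2$ different sets $\{(C,\sigma(C)):C\in\mathcal C'\}$, where $\sigma$ is a matching and $\mathcal C'\subseteq\mathcal C$ has $t$ elements.*

The proof is in Appendix B.1. The bound in (c) does not depend on the in-degrees.

Our rates involve two parameters of $\mathcal G$:

- $D_k$ is the sum of the $k$ largest in-degrees.
- $W_k$ is the largest total size of at most $k$ blocks of a single matching.

The last $j$ vertices of a block with top $C$ have family sizes $|C|,\dots,|C|-j+1$, which sum to at least $j|C|/2$. Hence, if a set of at most $k$ vertices has $j_C$ elements in the block of $C$,
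$$
\sum_C j_C|C|\le 2(D_k+k). \tag{2}
$$
In particular, $W_k\le2(D_k+k)$.

### 3.3 Illustrative examples

*Example (Chain).* For $1\to2\to\cdots\to d$, the tops are the edges and the bases are $\emptyset,\{2\},\dots,\{d-1\}$. A matching chooses which edge receives $\emptyset$, so $W_k\le k+1$. An intervention on $X_1$ can change all $d$ factors of the reversed chain. Yet it changes only one block of a suitable matching, and a learner who holds the reversed chain has access to that matching.

*Example (Band).* If each vertex has the $b$ preceding vertices as parents, every matching has one block of size $b+1$ and otherwise singletons. For $k\le d-b$ we have $D_k=kb$, while $W_k=b+k$.

*Example (Complete graph).* There is a single block, so $W_k=d$.

## 4 A new fine-tuning method and risk guarantees under linear Gaussian models

We first define MFT for general variables and then apply it to three Gaussian intervention models. Table 1 collects the results.

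| Intervention | Graph known | Graph unknown | Theorems |
|---|---|---|---|
| Replaced mechanism | $D_k+L$ | $D_k+L$ | 4.2, 4.3 |
| Shift | $L$ | $W_k+L$ (∗) | 4.4, 4.5 |
| Perfect | at most $L$ | between $W_k+L$ and $W_k\log(2k+1)+L$ (∗) | 4.4, 4.5, 5.1 |

*Table 1. An entry $x$ means minimax risk of order $\phi_n(x)$. All entries hold for every equivalence class. Those marked (∗) refer to the worst faithful Gaussian source, and the others hold for every Gaussian source.*

### 4.1 Matched fine-tuning

MFT splits the target sample into two parts of size $m=\lfloor n/2\rfloor$ and performs three steps.

1. For each top $C$, each base $S\subseteq C$ and each $j\in[k]$, use the first part to fit a positive conditional density $\widehat q_{C,S,j}(x_{C\setminus S}\mid x_S)$. The index $j$ is a guess of the number of intervened vertices in the block.
2. With $\lambda_j=2\log(d/k)+(j+1)\log2$, use the second part $X^1,\dots,X^m$ to compute the gain
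$$
g(C,S)=\max\Big\{0,\ \max_{j\in[k]}\Big[\sum_{l=1}^m\log\frac{\widehat q_{C,S,j}(X^l_{C\setminus S}\mid X^l_S)}{p(X^l_{C\setminus S}\mid X^l_S)}-2\lambda_j\Big]\Big\}.
$$
3. Find a matching of maximum total gain. Output the product of its block conditionals, using the maximizing $\widehat q_{C,\sigma(C),j}$ where the gain is positive and the source conditional elsewhere.

The method makes at most $d^2k$ fits, and Step 3 is a polynomial-time assignment problem [10]. For a block $R=C\setminus S$, define
$$
\mathcal E_{C,S,j}=\mathbb E_{X\sim Q}\log\frac{q(X_R\mid X_S)}{\widehat q_{C,S,j}(X_R\mid X_S)}.
$$

**Proposition 4.1.** *Under Assumptions 1 and 2, let $\sigma$ be a matching that generates $G$, and let $j_C=|I\cap(C\setminus\sigma(C))|$. The output of MFT is a probability distribution and satisfies*
$$
\mathbb E\,h^2(Q,\widehat Q)\le \mathbb E\min\Big\{1,\sum_{C:\,j_C\ge1}\mathcal E_{C,\sigma(C),j_C}\Big\}+\frac{4L}{m}.
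$$

The proof is in Appendix B.2. Only the fits for the true intervened blocks have to be accurate.

### 4.2 Replaced linear Gaussian mechanisms

**Assumption 3 (Replaced mechanisms).** The source is a nondegenerate Gaussian, and $\mathcal M(i,A)$ consists of all laws $N(a+b^\top x_A,s^2)$ with $s>0$.

Refitting a whole block can cost order $|C|^2$ parameters, whereas one mechanism has $O(|C|)$. However, $j$ interventions change the block conditional by matrices of rank $O(j)$, whatever the order inside the block. We fit only this correction.

Write the source conditional of $X_R$ given $X_S$ as $N(\mu(X_S),\Omega)$. Put $Y=\Omega^{-1/2}(X_R-\mu(X_S))$ and $U=(1,X_S)$.

- *Low-rank block fit.* Regress $Y$ on $U$ by least squares. Let $\widetilde\Gamma$ be the coefficient matrix, and let $\widetilde\Psi$ and $\widetilde M$ be the empirical second moment matrices of the residuals and of $U$. If either is singular, return the source conditional. Otherwise, obtain $\widehat\Psi$ from $\widetilde\Psi$ by resetting all eigenvalues to $1$ except the $j$ largest and the $j$ smallest. Let $\widehat\Gamma$ minimize $\|\widetilde\Psi^{-1/2}(\Gamma'-\widetilde\Gamma)\widetilde M^{1/2}\|_{\rm op}$ over matrices $\Gamma'$ of rank at most $j$. Return the model $Y\mid U\sim N(\widehat\Gamma U,\widehat\Psi)$.

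The matrix $\widehat\Gamma$ is a reduced-rank regression estimate [6] and is computed by a truncated singular value decomposition. MFT therefore runs in time polynomial in $d$ and $n$.

**Theorem 4.2 (MFT upper bound for replaced mechanisms).** *Under Assumptions 1–3, MFT with the low-rank block fit satisfies*
$$
\mathbb E\,h^2(Q,\widehat Q)\lesssim\phi_n(D_k+L).
$$

The proof is in Appendix C.1. The bound involves no condition number, no minimum edge strength and no limit on the size of the intervention. The next result shows that knowing the graph does not improve it.

**Theorem 4.3 (Minimax lower bound for replaced mechanisms).** *Under Assumptions 1–3, for every source $P$ and every $G\in\mathcal G$,*
$$
\mathcal R_n^{\rm causal}(P,G)\gtrsim\phi_n(D_k+L).
$$

The proof is in Appendix D.2. Together, the two theorems give $\mathcal R_n^{\rm free}(P)\asymp\mathcal R_n^{\rm causal}(P,G)$ for all $P$, $G$, $k$ and $n$. Under Assumption 3, a larger gap in worst-case risk between a causal and a non-causal learner must come from the training procedure.

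### 4.3 Shift and perfect interventions

We next consider interventions with a bounded number of free parameters.

**Assumption 4 (Shift interventions).** The source is a nondegenerate Gaussian, and $\mathcal M(i,A)=\{p(x_i-a\mid x_A):a\in\mathbb R\}$.

**Assumption 5 (Perfect interventions).** The source is a nondegenerate Gaussian, and $\mathcal M(i,A)=\{N(a,s^2):a\in\mathbb R,\ s>0\}$.

For shifts, we refit only the intercepts of a block.

- *Intercept block fit.* Return $p(x_R-\widehat a\mid x_S)$, where $\widehat a$ is the sample mean of $X_R-\mu(X_S)$.

**Theorem 4.4 (Upper bounds for shift and perfect interventions).** *Let Assumptions 1 and 2 hold. Under Assumption 4 or 5, $\mathcal R_n^{\rm causal}(P,G)\lesssim\phi_n(L)$. Under Assumption 4, MFT with the intercept block fit satisfies*
$$
\mathbb E\,h^2(Q,\widehat Q)\lesssim\phi_n(W_k+L).
$$

The proof is in Appendix C.2. MFT pays for every vertex of an intervened block, even when only one intercept has changed. This cost cannot be avoided.

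**Theorem 4.5 (Minimax lower bounds for shift and perfect interventions).** *Fix any class $\mathcal G$ and any $k$.*

*(a) Under Assumption 4, $\mathcal R_n^{\rm causal}(P,G)\gtrsim\phi_n(L)$ for every $P$ and $G$.*

*(b) Under Assumption 4, there is a faithful source $P$ with $\mathcal R_n^{\rm free}(P)\gtrsim\phi_n(W_k+L)$ for all $n$.*

*(c) Under Assumption 5, the bound in (b) holds with a faithful source that depends on $n$.*

The proof is in Appendix D.1. Consider one shift or perfect intervention on a complete graph. A small risk $\varepsilon$ takes $O(\log(d)/\varepsilon)$ samples with the graph and, in the worst case, order $d/\varepsilon$ samples without it. Here the conjectured advantage is exponential, and it holds against every graph-free procedure.

## 5 The value of the graph under arbitrary intervention models

Shift interventions are nearly the most favorable case for the causal learner. The next result allows any variable types and any mechanisms, including nonparametric ones. Its estimator need not be computationally efficient.

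**Theorem 5.1 (General upper bound).** *Under Assumptions 1 and 2, there is a graph-free estimator based on $2n$ samples such that, simultaneously for all $G\in\mathcal G$,*
$$
\sup_{Q\in\mathcal Q(G)}\mathbb E\,h^2(Q,\widehat Q)\lesssim \mathcal R_n^{\rm causal}(P,G)+\phi_n\big(L+\min\{D_k,\ W_k\log(2k+1)\}\big).
$$

The proof is in Appendix C.3. When the causal learner already pays $\phi_n(D_k+L)$, the second term is absorbed into the first. This happens for categorical variables, the other family studied in [11].

**Corollary 5.2 (Categorical models).** *Suppose that the variables take finitely many values and that $\mathcal M(i,A)$ contains all conditional probability tables. Suppose also that, for some $\beta\in(0,1/2]$, each $X_i$ has a set of values $B_i$ with*
$$
\beta\le P(X_i\in B_i\mid x_{\mathrm{pa}_G(i)})\le1-\beta\quad\text{for all }x_{\mathrm{pa}_G(i)}.
$$
*Then the estimator of Theorem 5.1 has risk $\lesssim\beta^{-4}\,\mathcal R_n^{\rm causal}(P,G)$ on $\mathcal Q(G)$.*

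The proof is in Appendix D.3. The factor does not depend on $d$, $k$, the in-degrees or the alphabet sizes.

## 6 Discussion

Beyond the cost of locating the interventions, a graph-free learner pays only for the unknown order inside the intervened blocks. This cost is negligible when the new mechanisms have at least as many parameters to learn as they have parents. It can dominate when they have only one or two.

Our results concern optimal procedures and do not describe gradient descent in a fixed parametrization. They also assume an exactly known source and no hidden confounders. Relaxing these two assumptions remains open, as does closing the factor $\log(2k+1)$ for perfect interventions.

## Appendix A Preliminaries and technical lemmas

We use four standard results.

**Lemma A.1** ([22, Theorems 2.2 and 2.5]). *Suppose that $\mathcal Q$ contains $N\ge2$ distributions such that every pair has $h^2\ge\delta$ and $n\,\mathrm{KL}\le(\log N)/16$. Then $\mathcal R_n(\mathcal Q)\gtrsim\delta$.*

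**Lemma A.2** (Varshamov–Gilbert; [14, Lemmas 4.7 and 4.10]). *There is a constant $c_0>0$ with the following properties.*

*(i) For $D\ge1$, there are $N\ge2$ vectors in $\{0,1\}^D$ with $\log N\ge c_0D$ and pairwise Hamming distance at least $c_0D$.*

*(ii) There are $N\ge2$ vectors in $\{0,1\}^d$, each with at most $k$ ones, with $\log N\ge c_0L$ and pairwise Hamming distance at least $c_0k$.*

**Lemma A.3** (Selection by tests [3]). *Given distributions $Q_1,\dots,Q_N$ and $m$ samples from any $Q$, one can select $\widehat Q$ among them so that*
$$
\mathbb E\,h^2(Q,\widehat Q)\lesssim\min_l h^2(Q,Q_l)+\frac{1+\log N}{m}.
$$

Given classes $\mathcal Q_1,\dots,\mathcal Q_N$, run a nearly minimax estimator for each on $m$ samples, and apply Lemma A.3 on $m$ further samples. The result satisfies
$$
\sup_{Q\in\mathcal Q_l}\mathbb E\,h^2(Q,\widehat Q)\lesssim\mathcal R_m(\mathcal Q_l)+\frac{1+\log N}{m}\qquad\text{for every }l. \tag{3}
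$$

**Lemma A.4.** *Let $Z^1,\dots,Z^m$ be independent copies of $(1,\xi)$, where $\xi\sim N(0,\mathbf I_s)$ and $m\ge s\ge1$. Then $\mathbb E\|m^{-1}\sum_lZ^lZ^{l\top}-\mathbf I\|_{\rm op}^2\lesssim s/m$.*

This follows from [24, Theorem 6.1] and the fact that the sample mean of $\xi$ has expected squared norm $s/m$.

## Appendix B Proof of propositions

### B.1 Proof of Proposition 3.1

**Invariance.** Let $u\to v$ be covered and put $A=\mathrm{pa}(u)$. After cancellation, $u$ and $v$ contribute the family $A\cup\{u,v\}$ and the parent set $A$. Their in-degrees are $|A|$ and $|A|+1$. Reversing the edge leaves this contribution unchanged and swaps the two in-degrees. Invariance follows from [4].

Fix $G\in\mathcal G$. For nonempty $K\subseteq[d]$, define the characteristic imset
$$
\chi(K)=\#\{i\in K:\ K\setminus\{i\}\subseteq\mathrm{pa}_G(i)\}.
$$
Only the topologically last vertex of $K$ can be counted, so $\chi(K)\le1$. Also, $\chi(K)$ equals the number of families containing $K$ minus the number of parent sets containing $K$. Cancellation preserves this difference. Therefore every matching $\sigma$ satisfies
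$$
\#\{C\in\mathcal C:\ K\subseteq C,\ K\not\subseteq\sigma(C)\}=\chi(K)\le1. \tag{4}
$$

**Part (a).** For a singleton $K$ we have $\chi(K)=1$, so (4) shows that the blocks partition $[d]$. Let $H$ be the directed graph in the statement, and define $\chi_H$ from its parent sets in the same way as $\chi$. The block of $C$ contributes one to $\chi_H(K)$ if $K\subseteq C$ and $K\not\subseteq\sigma(C)$, and zero otherwise. Thus $\chi_H=\chi$.

Taking $|K|=2$ shows that $H$ has the skeleton of $G$, with one direction on each edge. Taking $K$ to be an induced path on three vertices shows that $H$ and $G$ have the same v-structures.

It remains to show that $H$ is acyclic. A shortest directed cycle of $H$ has no chord, since a chord in either direction gives a shorter one. If the cycle is a triangle $K$, then $\chi_H(K)=0$ while $\chi(K)=1$, a contradiction. If it is longer, its last vertex in a topological order of $G$ forms a v-structure in $G$ with its two neighbors on the cycle. This v-structure also belongs to $H$, which is impossible on a directed cycle. Hence $H\in\mathcal G$ by [23].

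**Part (b).** Whenever $\mathrm{fa}_G(u)$ occurs as a parent set, choose one $v$ with $\mathrm{pa}_G(v)=\mathrm{fa}_G(u)$ and link $u$ to $v$. Distinct vertices have distinct families, so the links divide $[d]$ into directed paths of $G$, possibly of length zero. The tops are the families of the last vertices of these paths, and the bases are the parent sets of their first vertices. Match the two ends of each path. The blocks are then the paths, and ordering them as in $G$ recovers $G$.

**Part (c).** There are at most $\binom dt^2$ choices of $\mathcal C'$ and of the multiset $\mathcal S'=\sigma(\mathcal C')$. Fix both. Reveal the tops assigned to the distinct members of $\mathcal S'$, in order of nonincreasing cardinality.

Consider a base $S$ of multiplicity $\nu$ in $\mathcal S'$. Among the unassigned tops of $\mathcal C'$ that contain $S$, exactly $\nu$ receive $S$. Any other such top $C$ has $\sigma(C)\ne S$ and $|\sigma(C)|\le|S|$, so $S\not\subseteq\sigma(C)$. There is no such top if $S=\emptyset$, and at most one otherwise by (4). This step therefore has at most $\nu+1\le2^\nu$ outcomes. The multiplicities sum to $t$, which proves the bound. ∎

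### B.2 Proof of Proposition 4.1

Condition on the first part of the sample. A *candidate* is a set $\theta=\{(C,\sigma'(C),j'_C):C\in\mathcal C'\}$, where $\sigma'$ is a matching, $\mathcal C'\subseteq\mathcal C$ and $j'_C\in[k]$. Put
$$
q_\theta(x)=p(x)\prod_{(C,S,j)\in\theta}\frac{\widehat q_{C,S,j}(x_{C\setminus S}\mid x_S)}{p(x_{C\setminus S}\mid x_S)},\qquad \mathrm{pen}(\theta)=\sum_{(C,S,j)\in\theta}\lambda_j .
$$
Since $p=\prod_{C\in\mathcal C}p(x_C)/\prod_{S\in\mathcal S}p(x_S)$, the function $q_\theta$ is a product of one conditional density for each block of $\sigma'$. Expanding these by the chain rule gives a Bayesian network on a DAG, by Proposition 3.1(a). So $q_\theta$ is a density.

MFT returns a candidate $\widehat\theta$ that maximizes $\sum_l\log q_\theta(X^l)-2\,\mathrm{pen}(\theta)$. We have $\sum_je^{-\lambda_j}\le(k/d)^2/2$, so Proposition 3.1(c) gives
$$
\sum_\theta e^{-\mathrm{pen}(\theta)}\le\sum_t\binom dt^2\Big(\frac kd\Big)^{2t}\le\Big(1+\frac kd\Big)^{2d}\le e^{2k}.
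$$

We now use the penalized likelihood argument of [1, 12]. Let $a_\theta=\int\sqrt{qq_\theta}$ and
$$
T_\theta=e^{-\mathrm{pen}(\theta)}a_\theta^{-m}\prod_{l=1}^m\sqrt{q_\theta(X^l)/q(X^l)},
$$
so that $\mathbb E\,T_\theta=e^{-\mathrm{pen}(\theta)}$. For any candidate $\theta^*$,
$$
\begin{aligned}
2m\,h^2(Q,\widehat Q)\le-2m\log a_{\widehat\theta}
&=2\log T_{\widehat\theta}+\sum_l\log\frac{q(X^l)}{q_{\widehat\theta}(X^l)}+2\,\mathrm{pen}(\widehat\theta)\\
&\le2\log\sum_\theta T_\theta+\sum_l\log\frac{q(X^l)}{q_{\theta^*}(X^l)}+2\,\mathrm{pen}(\theta^*).
\end{aligned}
$$
By Jensen's inequality, the conditional risk is at most $\frac12\mathrm{KL}(Q\|Q_{\theta^*})+(2k+\mathrm{pen}(\theta^*))/m$.

Take $\theta^*=\{(C,\sigma(C),j_C):j_C\ge1\}$. Then $2k+\mathrm{pen}(\theta^*)\le2k+2k\log(d/k)+2k\log2\le4L$. Because $Q$ factorizes over $G$, the product of its mechanisms in a block is its block conditional. This equals the source conditional when $j_C=0$. Hence $\mathrm{KL}(Q\|Q_{\theta^*})=\sum_{C:j_C\ge1}\mathcal E_{C,\sigma(C),j_C}$. Using $h^2\le1$ and averaging over the first part completes the proof. ∎

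## Appendix C Proof of main theorems on risk upper bounds

### C.1 Proof of Theorem 4.2

We may assume $m\ge D_k+2$, since otherwise the claimed bound is of constant order. Then $m>|C|$ for every top. Fix a true block $R=C\setminus S$ with $r=|R|$ vertices, of which $j\ge1$ are intervened. We establish the low-rank structure, control least squares, and then bound the covariance and mean errors.

**(a) Low-rank structure.** Under $Q$, write $Y\mid U\sim N(\Gamma U,\Psi)$. For $i\in R$, consider the standardized residual of $X_i$ given its parents, computed with the source coefficients. It is an affine function of $X_C$. Under $P$ it is centered and independent of $X_S$, so it equals $v_i^\top Y$ for some vector $v_i$. These residuals are independent under $P$, so the $v_i$ are orthonormal.

If $i\notin I$, then under $Q$ the residual is still $N(0,1)$ given $X_S$ and the earlier variables of the block. The $r-j$ such residuals are therefore jointly standard Gaussian and independent of $X_S$. For all $v$ in the span of their vectors,
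$$
v^\top\Gamma=0\qquad\text{and}\qquad v^\top\Psi v=\|v\|^2 .
$$
It follows that $\Gamma$ has rank at most $j$. By the Courant–Fischer theorem, all eigenvalues of $\Psi$ other than the $j$ largest and the $j$ smallest equal $1$.

**(b) Least squares.** Let $M=\mathbb E_QUU^\top$ and $Z=(M^{-1/2}U,\ \Psi^{-1/2}(Y-\Gamma U))$. The vector $Z$ is a linear image of $(1,\xi)$, where $\xi$ is $X_C$ standardized under $Q$. Both have identity second moment, so the map is orthogonal. Write the empirical second moment of $Z$ as
$$
\begin{pmatrix}A&B^\top\\ B&F\end{pmatrix},
$$
and let $\Delta_C$ be its distance from $\mathbf I$ in operator norm. Lemma A.4 gives $\mathbb E\Delta_C^2\lesssim|C|/m$. The least squares formulas are
$$
\widetilde\Gamma-\Gamma=\Psi^{1/2}BA^{-1}M^{-1/2},\qquad
\widetilde\Psi=\Psi^{1/2}(F-BA^{-1}B^\top)\Psi^{1/2},\qquad
\widetilde M=M^{1/2}AM^{1/2}.
$$
Suppose that $\Delta=\Delta_C\le1/8$. Then
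$$
(1-2\Delta)\Psi\preceq\widetilde\Psi\preceq(1+2\Delta)\Psi,\qquad(1-\Delta)M\preceq\widetilde M\preceq(1+\Delta)M. \tag{5}
$$

**(c) Covariance error.** By (a) and (5), every eigenvalue of $\widetilde\Psi$ that is reset lies in $[1-2\Delta,1+2\Delta]$. Thus $(1-2\Delta)\widehat\Psi\preceq\widetilde\Psi\preceq(1+2\Delta)\widehat\Psi$. Together with (5), this places the eigenvalues $\tau_1,\dots,\tau_r$ of $\widehat\Psi^{-1}\Psi$ in $[1-4\Delta,1+6\Delta]$.

Both $\widehat\Psi-\mathbf I$ and $\Psi-\mathbf I$ have rank at most $2j$, so at most $4j$ of the $\tau_l$ differ from $1$. Since $\tau-1-\log\tau\le(\tau-1)^2$ for $\tau\ge1/2$,
$$
\tfrac12\sum_l(\tau_l-1-\log\tau_l)\le72\,j\Delta^2. \tag{6}
$$

**(d) Mean error.** Define $\|E\|_\circ=\|\Psi^{-1/2}EM^{1/2}\|_{\rm op}$. By (b), $\|\widetilde\Gamma-\Gamma\|_\circ\le2\Delta$. By (5), this norm is within a factor of $2$ of the empirical norm that defines $\widehat\Gamma$. Since $\Gamma$ has rank at most $j$, the empirical norm of $\widehat\Gamma-\Gamma$ is at most twice that of $\widetilde\Gamma-\Gamma$. Therefore $\|\widehat\Gamma-\Gamma\|_\circ\le16\Delta$.

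The difference $\widehat\Gamma-\Gamma$ has rank at most $2j$, and $\widehat\Psi^{-1}\preceq2\Psi^{-1}$. Hence
$$
\tfrac12\|\widehat\Psi^{-1/2}(\widehat\Gamma-\Gamma)M^{1/2}\|_{\rm F}^2\le512\,j\Delta^2. \tag{7}
$$

**(e) Combining.** The left sides of (6) and (7) sum to $\mathcal E_{C,S,j}$. Consequently,
$$
\min\Big\{1,\sum_{C:j_C\ge1}\mathcal E_{C,\sigma(C),j_C}\Big\}\le600\sum_{C:j_C\ge1}j_C\Delta_C^2 .
$$
This also holds if some $\Delta_C$ in the sum exceeds $1/8$, because the right side then exceeds $1$. By (2), the expectation of the right side is $\lesssim(D_k+k)/m$. Proposition 4.1 completes the proof. ∎

### C.2 Proof of Theorem 4.4

Under shift interventions, the target conditional of a true block is $p(x_R-a\mid x_S)$ for some vector $a$. The residuals $X_R-\mu(X_S)$ have law $N(a,\Omega)$, so $\mathbb E\,\mathcal E_{C,S,j}=|R|/(2m)$. The intervened blocks have total size at most $W_k$. Proposition 4.1 gives the bound for MFT.

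Now suppose that $G$ is known. We may assume $m\ge5$. If $I$ is also known, estimate each shift by the mean of the corresponding residual, or each perfect intervention by the sample mean and variance of $X_i$. The KL divergence is then a sum of at most $k$ univariate Gaussian terms, each with expectation $\lesssim1/m$. Since $h^2\le\mathrm{KL}$, the risk is $\lesssim k/m$. There are at most $e^L$ sets $I$, so (3) gives the result. ∎

### C.3 Proof of Theorem 5.1

Call $\pi=\{(i,\mathrm{pa}_G(i)):i\in I\}$ the *pattern* of $(G,I)$. By (1), the set $\mathcal Q_\pi$ of targets generated by $(G,I)$ depends only on $\pi$. It is contained in $\mathcal Q(G)$, so $\mathcal R_n(\mathcal Q_\pi)\le\mathcal R_n^{\rm causal}(P,G)$. By (3), it suffices to bound the number $N$ of patterns.

By Proposition 3.1(b), a pattern is determined by three pieces of information.

1. The pairs $(C,\sigma(C))$ whose blocks meet $I$. By Proposition 3.1(c), there are at most $\sum_{t\le k}2^t\binom dt^2\le2^ke^{2L}$ choices.
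2. The positive integers $j_C$ for these blocks. Their sum is at most $k$, so there are at most $2^k$ choices.
3. The position of each vertex of these blocks relative to the intervened ones. A vertex is one of the $j_C$ intervened vertices, counted in order, or lies in one of $j_C+1$ gaps. This gives $2j_C+1$ possibilities per vertex.

The logarithm of the number of choices in the third step is at most
$$
\sum_C|C\setminus\sigma(C)|\log(2j_C+1)\le\min\{W_k\log(2k+1),\ 4(D_k+k)\},
$$
where the second bound uses $\log(2j+1)\le2j$ and (2). Hence $1+\log N\lesssim L+\min\{D_k,W_k\log(2k+1)\}$. Applying (3) and $h^2\le1$ completes the proof. ∎

## Appendix D Proof of main theorems on risk lower bounds

In each proof we design a finite family of targets, bound their KL divergences and Hellinger distances, and apply Lemma A.1. Throughout, $c>0$ is a sufficiently small universal constant.

### D.1 Proof of Theorem 4.5

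**Part (a).** Let $z$ be the vector of standardized source residuals for $G$. It is an invertible affine function of $x$. In these coordinates, the targets are the laws $N(a,\mathbf I)$ with $a$ having at most $k$ nonzero entries. Two such laws have $\mathrm{KL}=\|a-a'\|^2/2$ and $h^2=1-e^{-\|a-a'\|^2/8}$. Take $a=\eta\omega$, with $\omega$ in the packing of Lemma A.2(ii) and $\eta^2k=c\,\phi_n(L)$. Lemma A.1 gives (a).

**Part (b).** If $W_k\le4L$, the claim follows from (a). Assume $W_k>4L$, so that $W_k>4k$.

*1. Designing the targets.* Fix a matching and at most $k$ of its blocks with total size $W_k$. For $\rho>0$, let $P_\rho$ be the centered Gaussian under which all blocks of the matching are independent, each with covariance $\mathbf I+\rho\mathbf 1\mathbf 1^\top$. By Proposition 3.1(a), it factorizes over the DAGs in $\mathcal G$.

In each selected block $R$ with $|R|\ge3$, choose a vertex $i_R$ and $\lfloor(|R|-1)/2\rfloor$ disjoint pairs of other vertices. The total number of pairs is
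$$
D\ge(W_k-2k)/2\ge W_k/4.
$$
A vector $\omega\in\{0,1\}^D$ specifies which member of each pair precedes $i_R$ and which follows it. Any unpaired vertex precedes $i_R$. Completing the orders arbitrarily gives a DAG $G_\omega\in\mathcal G$.

The number $s_R$ of predecessors of $i_R$ in its block does not depend on $\omega$. Under $P_\rho$, the regression of a later vertex of $R$ on $i_R$ and these predecessors has all coefficients equal to
$$
\gamma_R=\frac{\rho}{1+\rho(s_R+1)}.
$$
Define $Q_\omega\in\mathcal Q(G_\omega)$ by shifting each $i_R$ by $\eta/\gamma_R$. Its covariance is that of $P_\rho$. Its mean is $\eta/\gamma_R$ at $i_R$, is $\eta$ at the vertices of $R$ that follow $i_R$, and is zero elsewhere.

*2. Divergence and separation.* Suppose that $\omega$ and $\omega'$ have Hamming distance $t$. The difference of the two means has $2t$ entries equal to $\pm\eta$ and is otherwise zero. It sums to zero in each block, so the inverse covariance acts on it as the identity. Therefore
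$$
\mathrm{KL}(Q_\omega\|Q_{\omega'})=\eta^2t,\qquad h^2(Q_\omega,Q_{\omega'})=1-e^{-\eta^2t/4}. \tag{8}
$$

*3. A faithful source.* Keep the same graphs and shifts, but replace $P_\rho$ by a nearby faithful source $P$. The targets still share one covariance, and their mean differences are linear in $\eta$. Thus $\mathrm{KL}/\eta^2$ does not depend on $\eta$ and is continuous in $P$, while $h^2=1-e^{-\mathrm{KL}/4}$. There are finitely many pairs $\omega,\omega'$. For $P$ close enough to $P_\rho$, both identities in (8) therefore hold up to a factor of $2$, for all $\eta$.

*4. Conclusion.* Restrict $\omega$ to the packing of Lemma A.2(i) and set $\eta^2D=c\,\phi_n(D)$. Lemma A.1 gives $\mathcal R_n^{\rm free}(P)\gtrsim\phi_n(D)\gtrsim\phi_n(W_k+L)$.

**Part (c).** Suppose first that $W_k>4L$. Use the same construction and the same $\eta$, but replace the mechanism of $i_R$ by $N(\eta/\gamma_R,1)$. With source $P_\rho$, the means are as in Step 1, so their differences do not depend on $\rho$. All target covariances tend to $\mathbf I$ as $\rho\to0$. Hence (8) holds up to a factor of $2$ for small $\rho$.

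If $W_k\le4L$, start from the source $N(0,\mathbf I)$. Replacing the mechanisms on the support of $\omega$ by $N(\eta,1)$ produces the family used in (a).

In either case, the finitely many divergences and distances are continuous in the source. Moving to a sufficiently close faithful source changes them by at most another factor of $2$. Lemma A.1 completes the proof. ∎

### D.2 Proof of Theorem 4.3

Assumption 3 permits shifts, so Theorem 4.5(a) gives the lower bound $\phi_n(L)$. It remains to prove the lower bound $\phi_n(D_k)$ when $D_k\ge1$.

*1. Designing the targets.* Number the vertices in a topological order of $G$, and let $z$ be as in Appendix D.1. Let $I$ consist of the $k$ vertices with the largest in-degrees. The linear combinations of the parents of $i$, centered at their source means, are the functions $\theta^\top z$ with $\theta$ in a subspace $V_i$. This subspace has dimension $|\mathrm{pa}_G(i)|$ and is supported on coordinates before $i$.

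Consider matrices $T$ whose $i$th row lies in $V_i$ for $i\in I$ and is zero otherwise. They are strictly lower triangular and form a space of dimension $D_k$. Let $Q_T$ be the law defined by $z=Tz+\xi$, with $\xi\sim N(0,\mathbf I)$. Only the mechanisms in $I$ change, each by an affine function of its parents. So $Q_T\in\mathcal Q(G)$.

*2. Divergence.* Suppose that $\|T\|_{\rm F},\|T'\|_{\rm F}\le1/4$. The chain rule gives
$$
\mathrm{KL}(Q_T\|Q_{T'})=\tfrac12\|(T-T')(\mathbf I-T)^{-1}\|_{\rm F}^2\le\|T-T'\|_{\rm F}^2 .
$$

*3. Separation.* Put $A=\mathbf I-(T+T')/2$ and $E=(T-T')/2$. The matrices $\mathbf I-T$, $\mathbf I-T'$ and $A$ have determinant $1$. By the parallelogram law and a Gaussian integral,
$$
\int\sqrt{q_Tq_{T'}}=\det(A^\top A+E^\top E)^{-1/2}\le\big(1+\|EA^{-1}\|_{\rm F}^2\big)^{-1/2}.
$$
Since $\|A\|_{\rm op}\le5/4$ and $\|T-T'\|_{\rm F}\le1/2$, we obtain $h^2(Q_T,Q_{T'})\gtrsim\|T-T'\|_{\rm F}^2$.

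*4. Conclusion.* In a Frobenius-orthonormal basis of the matrix space, let $T$ have coordinates $\eta\omega$. Take $\omega$ in the packing of Lemma A.2(i) and $\eta^2D_k=c\,\phi_n(D_k)$. Lemma A.1 completes the proof. ∎

### D.3 Proof of Corollary 5.2

By Theorem 5.1, it suffices to show $\mathcal R_n^{\rm causal}(P,G)\gtrsim\beta^4\phi_n(D_k+L)$.

*1. Designing the targets.* Take functions $f_i(x_{\mathrm{pa}(i)})$ with $|f_i|\le\beta/2$, at most $k$ of them nonzero. Define $Q_f$ by adding $f_i$ to the conditional probability of $B_i$, while keeping the conditional laws within $B_i$ and within its complement. The conditional probabilities of $B_i$ remain in $[\beta/2,1-\beta/2]$. For two choices $f,f'$, put
$$
u=\sum_i\mathbb E_{Q_f}(f_i-f'_i)^2,\qquad v=\sum_i\|f_i-f'_i\|_\infty^2 .
$$

*2. Divergence.* The chain rule and the bound $\mathrm{KL}\le\chi^2$ for Bernoulli laws give $\mathrm{KL}(Q_f\|Q_{f'})\le4v/\beta$.

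*3. Separation.* Assume $0<v\le1$ and define
$$
J=\sum_i(f_i-f'_i)\big(\mathbb 1\{x_i\in B_i\}-Q_{f'}(B_i\mid x_{\mathrm{pa}(i)})\big).
$$
Under $Q_{f'}$, this is a sum of martingale differences in a topological order. It has mean zero and second moment at most $v/4$. Under $Q_f$, it is such a sum plus $\sum_i(f_i-f'_i)^2$. It then has mean $u$ and second moment at most $v/2+2v^2\le5v/2$.

Write $q_f-q_{f'}=(\sqrt{q_f}-\sqrt{q_{f'}})(\sqrt{q_f}+\sqrt{q_{f'}})$. The Cauchy–Schwarz inequality gives $u^2\le4h^2\,(\mathbb E_{Q_f}J^2+\mathbb E_{Q_{f'}}J^2)$. Therefore
$$
h^2(Q_f,Q_{f'})\ge\frac{u^2}{11v}.
$$

*4. Conclusion.* First take constants $f_i=\eta\omega_i$, with $\omega$ in the packing of Lemma A.2(ii) and $\eta^2k=c\beta^2\phi_n(L)$. Then $u=v\asymp\eta^2k$, and Lemma A.1 gives the lower bound $\beta^2\phi_n(L)$.

Next, suppose that $D_k\ge1$, and let $I$ consist of the $k$ vertices with the largest in-degrees. Put $s_l=1$ if $x_l\in B_l$ and $s_l=-1$ otherwise. Identify $\omega\in\{0,1\}^{D_k}$ with subsets $A_i\subseteq\mathrm{pa}(i)$ for $i\in I$, and set
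$$
f_i=\eta\sqrt{|\mathrm{pa}(i)|}\prod_{l\in A_i}s_l\quad(i\in I),\qquad \eta^2D_k=c\beta^2\phi_n(D_k).
$$
If $A_i\ne A'_i$, condition on all variables before the last vertex of $A_i\triangle A'_i$. The two products then differ with probability at least $\beta/2$.

For distinct members of the packing in Lemma A.2(i), the in-degrees of the vertices with $A_i\ne A'_i$ sum to at least $c_0D_k$. Hence $u\ge2c_0\beta\eta^2D_k$ and $v\le4\eta^2D_k$. Lemma A.1 gives the lower bound $\beta^4\phi_n(D_k)$. ∎
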